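# Sensorless Steering of Lloyd Coverage Teams with Surrogate Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team running Lloyd's coverage law has one input, the density shared by all robots. We show that this input, chosen without observing the robots, can place the team anywhere. Consider $n$ point robots that perform synchronous Lloyd iterations in a convex body of dimension at least two and start at least $\eta$ apart. We construct a random sequence of $O(\log(1/\eta\delta))$ Gaussian mixtures that brings them arbitrarily close to any prescribed configuration, up to relabeling, with probability at least $1-\delta$. When $1/\eta$ and $1/\delta$ are polynomial in $n$, this is $O(\log n)$ iterations, an order that even position feedback cannot improve. No deterministic sequence works from every start. For the continuous-time law we prove the same reachability in polynomial time. A global optimum of the locational cost, once computed centrally, is therefore reachable with the unmodified law. This gives no-regret coverage of an unknown field without assuming that the law finds global minima. The densities used are sharply peaked.**

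## I. Introduction

In coverage control, each robot moves toward the centroid of its Voronoi cell, weighted by a density common to the team [1], [2]. The law is simple and distributed, but it can stop at poor local minima. Benevento et al. [3] handle an unknown density by giving the law a *surrogate* built from a Gaussian Process estimate. The no-regret theorem for their Prediction-Correction Coverage (PCC) algorithm assumes that the law returns a global minimizer [3, Assumption IV.3]. They call this assumption central and defend it heuristically, letting the local optimum stand in for a reachable global one. Their architecture raises a basic question: if a planner can only choose surrogates, which configurations are reachable, and how quickly?

Two lines of work bear on this question. The first obtains better coverage by changing what the robots do. Examples are random initial placement, with an $O(\log n)$ approximation ratio [4], and joint optimization by pairs of robots [5]. Centralized local search gives an approximation scheme in fixed dimension [6], but only as a list of positions to which the robots must then be brought. The second line keeps the centroid as the control objective and varies the density in time [7]–[9]. Its guarantees concern tracking a centroidal configuration, without prescribing which one. For other dynamics, broadcast inputs can regulate the mean or variance of an observed swarm [10], [11], and a fixed sequence of actions can orient a rigid part without sensing it [12], [13].

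We answer the question for the unmodified law. Reachability is easy if positions are known and time is unlimited, since each robot can be dragged by its own peak of density. We show that position information is unnecessary and that logarithmically many iterations suffice. To our knowledge, neither fact was known.

The idea is to plan for a larger *virtual* team, whose positions are known, and to broadcast one Gaussian per virtual robot, with rapidly decreasing weights. Each real robot then rides on a virtual robot and can only transfer to one of smaller index. Suitable virtual motions make these transfers sort the team onto the first $n$ indices. The sensorless viewpoint comes from [12], [13]. The sorting step is in the spirit of comparator networks [14], and its variant for unknown $n$ uses the harmonic comparisons of [15].

Section II sets up the problem and Section III introduces the virtual team. Section IV presents the algorithm, its analysis, and two converse results. Section V treats the continuous-time law and unknown fields.

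## II. Preliminaries

Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be compact and convex, and normalized to contain the ball $B(0,2)$. The letters $C,c$ denote positive constants that depend only on $\mathcal D$. For distinct positions $\mathbf x=(x_1,\dots,x_n)\in\mathcal D^n$, the Voronoi cells and their centroids are

$$\mathcal V_i\triangleq\{q\in\mathcal D:\|q-x_i\|\le\|q-x_j\|\ \ \forall j\},\qquad c_i(\psi,\mathbf x)\triangleq\frac{\int_{\mathcal V_i}q\,\psi(q)\,dq}{\int_{\mathcal V_i}\psi(q)\,dq}.\tag{1}$$

Here the *surrogate* $\psi$ is any positive continuous function. The locational cost of a density $\phi$ is $\ell(\phi,\mathbf x)\triangleq\int_{\mathcal D}\min_i\|q-x_i\|^2\phi(q)\,dq$. The coverage law has two standard forms [1], the Lloyd iteration and the Lloyd flow:

$$x_i\leftarrow c_i(\psi,\mathbf x),\tag{2}$$

$$\dot x_i=c_i(\psi,\mathbf x)-x_i.\tag{3}$$

Centroids are locally Lipschitz in $\mathbf x$ and lie in the interiors of their cells, so (2) keeps the robots distinct. Since $(c_i-c_j)^\intercal(x_i-x_j)\ge0$, every solution of (3) satisfies

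$$\|x_i(t)-x_j(t)\|\ge e^{-t}\|x_i(0)-x_j(0)\|.\tag{4}$$

A *schedule* is a sequence of surrogates for (2), or a piecewise continuous family of surrogates for (3), chosen without observing the robots. A configuration is *$\eta$-separated* if all pairwise distances are at least $\eta$. The team is *within $\varepsilon$* of a target $\mathbf y\in\mathcal D^n$ if $\|x_i-y_i\|\le\varepsilon$ for all $i$ after some relabeling.

Fix $\eta,\delta,\varepsilon\in(0,1/2)$. We call a quantity *noticeable* if it is at least $(\eta\delta\varepsilon)^C$.

Write $q=(q',q'')\in\mathbb R^{d-1}\times\mathbb R$ for the horizontal part and the height of a point. Unit vectors $\omega_1,\dots,\omega_M$ are *$\alpha$-generic* if, for all $k\ne l$,

$$\|\omega_k'-\omega_l'\|\ge\alpha,\qquad|\omega_k''-\omega_l''|\ge\alpha,\qquad|\omega_k''|\ge\alpha .$$

Any $M$ unit vectors can be made $(c\theta^{d-1}/M)^2$-generic by moving each by at most $\theta\le1$. To see this, choose them one at a time. The available cap has area at least $c\theta^{d-1}$, and each of at most $2M$ constraints excludes area $O(\sqrt\alpha)$.

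In particular, moving each target point by at most $\varepsilon/2$ makes the directions of the target points generic, and makes their norms and their distances to $\partial\mathcal D$ at least $c\varepsilon$. We call this *regularizing* the target.

## III. Virtual Team Model

A virtual configuration is a list $\mathbf s=(s_1,\dots,s_M)$ of points of $\mathcal D$. Its surrogate is

$$\psi_{\mathbf s}(q)\triangleq\sum_{k=1}^M\zeta^k g(q-s_k).\tag{5}$$

Here $\zeta\in(0,1/2)$, and $g$ is a centered isotropic Gaussian probability density with mass at most $\zeta^{M+1}$ outside $B(0,\zeta)$. A standard deviation of $c\zeta/\sqrt{M\log(1/\zeta)}$ suffices.

**Lemma III.1.** *Suppose that each ball $B(s_l,\zeta)$ lies in a single cell of $\mathbf x$. If $k$ is the least index whose ball lies in $\mathcal V_i$, then $\|c_i(\psi_{\mathbf s},\mathbf x)-s_k\|\le6\zeta\operatorname{diam}\mathcal D$.*

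*Proof:* The $k$th term of (5), restricted to its ball, has mass at least $\zeta^k/2$ and barycenter $s_k$. The terms $l>k$ have total mass at most $2\zeta^{k+1}$. The remaining mass in $\mathcal V_i$ comes from the tails of the terms $l\le k$, and is at most $\zeta^{M+1}\le\zeta^{k+1}$. ∎

A move $\mathbf s\to\mathbf s^+$ of the virtual team has *margin* $\lambda>0$ if $B(s_k^+,\lambda)\subset\mathcal D$ for all $k$ and

$$\|s_k^+-s_l\|^2\ge\|s_k^+-s_k\|^2+\lambda\qquad\forall l\ne k.\tag{6}$$

Thus each virtual robot moves inside its own virtual cell.

Many of our moves are radial, with $s_k=r_k\omega_k$ and $s_k^+=r_k^+\omega_k$ for $\alpha$-generic directions. In that case

$$\|s_k^+-s_l\|^2=(r_k^+-r_l)^2+r_k^+r_l\|\omega_k-\omega_l\|^2.\tag{7}$$

If all radii are at least $r$, then (6) therefore holds with $\lambda=r^2\alpha^2$, provided that

$$|r_k^+-r_k|\le|r_k^+-r_l|\qquad\forall k,l.\tag{8}$$

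Equality is allowed in (8), so two concentric spheres of robots can merge in one move.

**Lemma III.2 (Folding).** *There is a virtual configuration of $M\le C\eta^{-d}$ points, at distance at least $c\eta$ from $\partial\mathcal D$, that has a point within $\eta/4$ of every point of $\mathcal D$. In $O(\log(1/\eta))$ moves of noticeable margin, it can be carried to an $\alpha$-generic family of unit vectors, with $\alpha$ noticeable.*

*Proof:* Take an $(\eta/16)$-net of $(1-c\eta)\mathcal D$ with $O(\eta^{-d})$ points. Round their norms to positive multiples of $2^{-L}$, where $2^{-L}$ is comparable to a sufficiently small multiple of $\eta$. Then make the directions generic by a perturbation of the same order. This gives the first claim. All the moves below are radial.

Suppose that all radii are positive multiples of $h\le1/2$. First send the radius $jh$ to $\max(j-\frac12,\frac32)h$. Then send each radius to the nearest multiple of $2h$. Each of these moves starts from an arithmetic progression of step $h$ and changes every radius by $h/2$, so (8) holds. After $2L$ moves the radii lie in $\{1,\dots,J\}$, with $J\le\operatorname{diam}\mathcal D$.

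Now consider the levels $r_j=j$ for $0\le j\le J$, occupied or not. Repeat the move $r_j\leftarrow(r_{j-1}+r_j)/2$ for $j\ge1$. The levels stay strictly ordered and tend to zero, so all are at most $1$ after a number of moves that depends only on $J$. Next merge the two outermost positive levels at their midpoint, $J-1$ times. Finally move the common radius to $1$. Each of these moves satisfies (8).

All radii stay above $c\eta$, and none exceeds the larger of $1$ and its initial value. By convexity, the distances to $\partial\mathcal D$ also stay above $c\eta$. ∎

On the sphere, any rearrangement takes four moves.

**Lemma III.3 (Shuffling).** *Let $(\omega_k)$ and $(z_k)$ be $\alpha$-generic families of unit vectors. Set $\tau=\alpha^3/8$ and $u_k=\tau\omega_k'/|\omega_k''|$. Each of the moves*

$$\omega_k\ \to\ (u_k,\tau\operatorname{sign}\omega_k'')\ \to\ (u_k,0)\ \to\ (u_k,z_k'')\ \to\ z_k\tag{9}$$

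*has margin $\tau^2\alpha^2$.*

*Proof:* We have $\|u_k\|\le\alpha^2/8$, so all the points lie in $B(0,3/2)$. The first move is radial, starts from the common radius $1$, and ends at radii at least $\tau$. Its margin follows from (7).

The map $\xi\mapsto\xi/\sqrt{1-\|\xi\|^2}$ is the gradient of a function whose Hessian is at least the identity. Hence $\|u_k-u_l\|\ge\tau\|\omega_k'-\omega_l'\|\ge\tau\alpha$. In the second and third moves, the two squared distances in (6) differ by exactly $\|u_k-u_l\|^2$.

For the last move,

$$\|z_k-(u_l,z_l'')\|^2=\|z_k'\|^2+(z_k''-z_l'')^2+e_{kl},\qquad|e_{kl}|\le3\alpha^2/8,\tag{10}$$

so (6) holds with $\lambda=\alpha^2/4$. ∎

We call the middle configuration $(u_k,0)$ *flat*. The cells of any subset of a flat configuration are vertical prisms. This will hide our random choices from the robots until they take effect.

## IV. Fold-Sort-Place Algorithm

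### A. Algorithm description

Take $M$ from Lemma III.2. If an $\eta$-separated start exists, then $n\le M$. Extend the target arbitrarily to $M$ points and regularize it.

A *pairing* $P$ partitions $[\![1,M]\!]$ into blocks of size one or two. Let $w=1/(8M)$. Give the $j$th block the heights $3jw$ and $(3j+1)w$, using only the first for a singleton. If index $k$ has height $v_k$, set

$$z_k(P)\triangleq\Big(\sqrt{1-v_k^2}\;e_1,\ v_k\Big),$$

where $e_1$ is a fixed horizontal unit vector. This family is $w^2$-generic.

Random pairings are drawn as follows. The *rank* of an index $k$ is $k-n$ if $k>n$, and $n+1-k$ otherwise. *Shell* $j\ge0$ consists of the indices with rank in $[2^j,2^{j+1})$. Draw $o$ uniformly from $\{0,1,2\}$ and group the shells by the value of $\lfloor(j+o)/3\rfloor$. Within each group, pair the indices uniformly at random, leaving at most one unpaired.

```
Fold-Sort-Place Algorithm FSP

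Initialization: start the plan at the net of Lemma III.2.
Fold
    Append the moves of Lemma III.2.
Sort
    for r = 1 ... R do
        Draw an independent random pairing P.
        Append the shuffle (9) to z(P).
Place
    Append the shuffle (9) to the directions of the target.
    Append the radial move to the target.
Perturb every planned position, giving s(1), ..., s(K).
for m = 1 ... K do
    Broadcast the surrogate (5) of s(m).
    The robots perform one iteration (2).
```

All shuffles use one noticeable $\alpha\le w^2$. All planned moves then have a common noticeable margin $\lambda$, which we take to be at most $\min(c\eta,\tau^2\alpha^2)$.

The perturbations are independent and uniform in a ball of radius $\nu=c\lambda\varepsilon$. For flat configurations we use the horizontal $(d-1)$-dimensional ball, so that they stay flat. The parameters $R$ and $\zeta$ are fixed in the analysis.

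### B. Logarithmic-Time Analysis of Steering

We use two assumptions.

**Assumption IV.1.** *The robots are points, and they perform one synchronous iteration (2) per surrogate.*

**Assumption IV.2.** *The initial configuration is $\eta$-separated and does not depend on the random choices of the schedule.*

Our main result is the following.

**Theorem IV.3.** *For every target $\mathbf y\in\mathcal D^n$, FSP produces a random schedule of length*

$$K\le C\log\frac1{\eta\delta}$$

*such that, under Assumptions IV.1–IV.2 and for every initial configuration,*

$$\mathbb P\big(\text{the team is within }\varepsilon\text{ of }\mathbf y\text{ after }K\text{ iterations}\big)\ge1-\delta .$$

*Each surrogate has the form (5), with $M\le C\eta^{-d}$ and with $\zeta$ and the width of $g$ noticeable. The conclusion persists if, after every iteration, each robot is displaced within $\mathcal D$ by at most $\zeta$.*

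*If $n$ is unknown, a variant of length at most $C\log(1/\eta)\log(1/\eta\delta)$ gives the same guarantee for the first $n$ entries of any prescribed list $y_1,y_2,\dots$*

*Proof:* We define a process of occupied indices, show that it ends at $[\![1,n]\!]$, and then show that the real robots follow it. Step 3 also shows that ties in the definitions below have probability zero.

*Step 1: occupied indices.* Give robot $i$ the least index $k$ such that $s_k^{(1)}$ lies in its initial cell. Such an index exists because the cell contains $B(x_i,\eta/2)\cap\mathcal D$. Let $A^{(1)}$ be the set of these $n$ indices.

Given $A^{(m)}$, say that $l\in A^{(m)}$ *owns* $k$ if $s_l^{(m)}$ is the nearest point to $s_k^{(m+1)}$ among $\{s_j^{(m)}:j\in A^{(m)}\}$. Form $A^{(m+1)}$ by replacing each $l$ with the least index it owns.

The perturbations change squared distances by at most $C\nu<\lambda/4$. By (6), every occupied index therefore owns itself. Thus the $n$ indices stay distinct and never increase. Consequently

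$$\Phi(A)\triangleq\sum_{k\in A}k-\frac{n(n+1)}2$$

never increases. It is an integer in $[0,M^2]$, and it vanishes exactly when $A=[\![1,n]\!]$.

*Step 2: sorting.* Consider a shuffle to $\mathbf z(P)$, and let $A$ be the occupied set after its third move. The first two moves do not involve $P$. The third starts from a flat configuration, so ownership depends only on horizontal coordinates, which do not involve $P$ either. Hence *$A$ is independent of $P$.*

In the fourth move, the height of an index $k$ differs by $w$ from that of its partner, and by at least $2w$ from all other heights. By (10), a vacant index is owned by its partner whenever that partner is occupied. This move therefore lowers $\Phi$ by at least

$$G(A,P)\triangleq\sum_{\substack{\{k,l\}\in P,\ k<l\\ k\notin A,\ l\in A}}(l-k).$$

**Lemma IV.4.** *There is an absolute constant $c_*>0$ such that $\mathbb E\,G(A,P)\ge c_*\Phi(A)$ for every fixed set $A$ of $n$ indices.*

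*Proof of the lemma:* Two indices in shells $j$ and $j'$, with $j\le j'\le j+2$, fall in the same group with probability at least $1/3$. That group has fewer than $2^{j+4}$ members. The two indices are therefore paired with probability at least $2^{-j}/48$.

Call an index *upper* if it exceeds $n$, and *lower* otherwise. Let $a_j$ count the occupied upper indices of shell $j$, and let $b_j$ count its vacant lower indices. Then

$$a_j,b_j\le2^j,\qquad\sum_ja_j=\sum_jb_j,\qquad\Phi(A)\le\sum_j2^{j+1}(a_j+b_j).$$

Call shell $j$ *crowded* if $\max(a_j,b_j)\ge2^{j-1}$. Let $J$ be the last crowded shell, with $J=-1$ if there is none, and put

$$H=\sum_{j\ge J+3}2^j(a_j+b_j).$$

Take an occupied upper index in a shell $j\ge J+3$. Shell $j-2$ has all of its $2^{j-2}$ upper indices and is not crowded, so at least $2^{j-3}$ of them are vacant. Each is smaller than the given index by at least $2^{j-1}$. These pairs contribute at least

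$$2^{j-3}\cdot2^{j-1}\cdot\frac{2^{-(j-2)}}{48}=\frac{2^j}{192}$$

to $\mathbb EG$. The symmetric argument applies to vacant lower indices and uses different pairs. Hence $\mathbb EG\ge H/192$.

If $J=-1$, then $a_j=b_j=0$ for $j=0,1$. So $\Phi\le2H$, and we are done.

Otherwise $\Phi\le2H+86\cdot4^J$. Suppose that $a_J\ge2^{J-1}$, the other case being symmetric. Then $\sum_jb_j\ge2^{J-1}$, while the shells $j\le J-3$ contribute at most $2^{J-2}$ to this sum. One of two cases must hold.

- If $\sum_{j\ge J+3}b_j\ge2^{J-3}$, then $H\ge4^J$.
- If $\sum_{|j-J|\le2}b_j\ge2^{J-3}$, then these vacant lower indices form at least $2^{2J-4}$ pairs with the occupied upper indices of shell $J$. Each pair has difference at least $2^J$ and probability at least $2^{-J}/48$.

In both cases $\mathbb EG\ge4^J/768$, which proves the lemma. ∎

By independence and monotonicity, $\mathbb E\Phi\le(1-c_*)^RM^2$ after $R$ sorting shuffles. Choose $R=O(\log(M/\delta))$ so that this is at most $\delta/2$. With probability at least $1-\delta/2$, the occupied set is then $[\![1,n]\!]$, and it remains so during the placing moves. The total length is

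$$K=O(\log(1/\eta))+4R=O(\log(1/\eta\delta)).$$

*Step 3: the real robots.* Put $\mathbf s^{(0)}=\mathbf x$, the initial configuration. For $m\ge1$, an index $k$, and distinct points $p,\bar p$ of $\mathbf s^{(m-1)}$, consider

$$\|s_k^{(m)}-p\|^2-\|s_k^{(m)}-\bar p\|^2.\tag{11}$$

This is an affine function of the perturbation of $s_k^{(m)}$. Its gradient in the perturbed directions has norm at least $c\lambda$. For $m=1$ this follows from Assumption IV.2. When $\mathbf s^{(m)}$ is flat it follows from $\|u_k-u_l\|\ge\tau\alpha$. In all other cases it follows from (6), which forces $\|p-\bar p\|\ge c\lambda$.

Thus (11) lies in $(-\kappa,\kappa)$ with probability at most $C\kappa/(\lambda\nu)$. There are at most $KM^3$ such expressions. For a noticeable $\kappa\le\nu$, all of them have absolute value at least $\kappa$, except with probability $\delta/2$.

Work on this event, and set $\zeta=c\kappa$ with $c$ small. We claim that after iteration $m$ and its disturbance, each robot is within $(6\operatorname{diam}\mathcal D+1)\zeta$ of $s_l^{(m)}$, where $l$ is its current index.

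Suppose that this holds at step $m$. The gap $\kappa$ ensures that each ball $B(s_k^{(m+1)},\zeta)$ lies in the cell of the robot whose index owns $k$. Lemma III.1 then gives the claim at step $m+1$. The same argument applied to the initial cells gives it at step $1$. In particular, errors do not accumulate.

With probability at least $1-\delta$, the team therefore ends within $\varepsilon/2+\nu+C\zeta\le\varepsilon$ of $\mathbf y$.

*Unknown team size.* Only the law of $P$ used $n$. Instead, draw $j\in[\![1,M-1]\!]$ with probability proportional to $1/j$. The pairs $\{k,k+j\}$ split into two pairings according to the parity of $\lceil k/j\rceil$, and we choose one uniformly. Since $\Phi(A)$ counts the pairs $k<l$ with $k\notin A$ and $l\in A$, we get

$$\mathbb EG\ge\frac{\Phi}{2(1+\log M)}.$$

The rest of the proof applies with $R=O(\log M\log(M/\delta))$. ∎

Assumption IV.1 is a real restriction, because the shuffles bring the whole team into a very small region. The weights in (5) also span an exponentially large range, although they are all specified by the single number $\zeta$. We make no claim for robots of finite size or for surrogates of bounded contrast.

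### C. Converse Results

Position feedback cannot improve the order $\log n$, even when the target is the coverage optimum.

**Proposition IV.5.** *Let $\phi$ be positive, continuous, and nonconstant. There are $\varepsilon_0,C_0>0$, depending on $\phi$ and $\mathcal D$, with the following property. Let the start consist of the $n$ points of a sufficiently fine cubic lattice in $\mathcal D$. Then at least $d^{-1}\log_2n-C_0$ iterations are needed to come within $\varepsilon_0$ of a minimizer of $\ell(\phi,\cdot)$, even if the surrogates depend on the positions.*

*Proof:* Let $h(\mathbf x)=\max_{q\in\mathcal D}\min_i\|q-x_i\|$. An iteration moves each robot within its cell, hence by at most $h$. So $h$ at most doubles. Initially $h\le Cn^{-1/d}$, and $K$ iterations therefore move each robot by at most $C2^Kn^{-1/d}$.

The empirical measures of the lattices converge weakly to the uniform law. Those of the minimizers converge weakly to the law with density proportional to $\phi^{d/(d+2)}$ [16, Theorem 7.5]. Some $1$-Lipschitz function has means under these two laws that differ by $3\varepsilon_0>0$. For large $n$, some robot must therefore move by at least $\varepsilon_0$. ∎

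These starts are $cn^{-1/d}$-separated, so Theorem IV.3 matches the bound up to a constant factor for fixed $\delta$.

Randomness is also necessary. The reason is topological, as with other obstructions in motion planning [17].

**Proposition IV.6.** *Let $n\ge2$ and $\eta\le cn^{-1/d}$, and let the target points be more than $2\varepsilon$ apart. No deterministic schedule of finite length, for (2) or (3), ends within $\varepsilon$ of the target from every $\eta$-separated start.*

*Proof:* Place $n-2$ robots away from a small ball. Exchange the other two by a half-turn inside that ball. This gives a path of $\eta$-separated starts, along which the final configuration varies continuously.

If every start succeeded, the assignment of robots to target points would be locally constant along the path, and hence constant. But the dynamics commute with relabeling, so the assignments at the two ends differ by a transposition. ∎

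## V. Continuous Time and Unknown Fields

### A. The Continuous-Time Law

Suppose that the robots compute their centroids once per broadcast, and then follow (3) with the centroid held fixed for time $\log(\operatorname{diam}\mathcal D/\zeta)$. The residual error is at most $\zeta$. Theorem IV.3 then applies, with total time $O(\log^2(1/\eta\delta\varepsilon))$.

When the cells are updated continuously, we use a different and slower schedule.

**Theorem V.1.** *For every $\mathbf y\in\mathcal D^n$ there are a time $T\le(2n/\varepsilon)^C$ and a random schedule of smooth surrogates on $[0,T]$ with the following property. From every $\eta$-separated start, the flow (3) is within $\varepsilon$ of $\mathbf y$ at time $T$ with probability at least $1-\delta$.*

*Proof:* Regularize the target. Its points are then $\rho_j\omega_j$, where the directions are $\alpha$-generic and the norms and distances to $\partial\mathcal D$ are at least $\alpha$. Here $(\varepsilon/2n)^C\le\alpha\le\varepsilon$. Put $r=\alpha^2/100$.

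The surrogate is $e^{-\Lambda\|q\|^2}$ plus a set of active bumps. Bump $j$ is smooth and nonnegative, has mass $\Lambda$, and is supported in $B(p_j(t),1/\Lambda)$. The schedule has three stages.

1. Use no bump for time $4n+4\log(2\operatorname{diam}\mathcal D/r)$.
2. For $j=1,\dots,n$ in turn, activate bump $j$ at a uniform random point of $B(\omega_j/3,r)$. Hold it there for time $\log(1/r)$, then move it straight to $\omega_j$ at constant speed in time $1/r$.
3. Move all bumps radially to the target, at speed at most $r$.

This fixes $T$. Let $\theta=r2^{-n-3}/T$. For sufficiently large $\Lambda$, two estimates hold throughout $[0,T]$.

- (a) A cell that contains bump $j$ and meets no other bump has its centroid within $\theta$ of $p_j$.
- (b) A cell that meets no bump satisfies $\|c_i\|\le\operatorname{dist}(0,\mathcal V_i)+\theta$.

Estimate (a) holds because the background has bounded mass. For (b), inequality (4) gives a uniform lower bound on cell volumes. By convexity, there is then a uniform lower bound on the volume of the part of $\mathcal V_i$ within $\theta/3$ of its point nearest the origin. The fraction of the Gaussian mass of the cell beyond radius $\operatorname{dist}(0,\mathcal V_i)+2\theta/3$ therefore tends to zero uniformly as $\Lambda\to\infty$.

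*Gathering.* In stage 1, order the norms of the robots as $R_1\le\dots\le R_n$, and put $R_0=0$. The cell of a robot of norm $R_k$ contains the point of its ray at radius $(R_{k-1}+R_k)/2$. By (b), almost everywhere,

$$\dot R_k\le\tfrac12(R_{k-1}-R_k)+\theta .$$

Hence $W=\sum_k2^{-k}R_k$ satisfies $\dot W\le-W/4+\theta$. At the end of the stage, $R_n\le2^nW\le r$.

Call a robot *free* as long as its cell has met no bump. By (b), free robots remain in $B(0,2r)$ from now on, and their speeds are at most $5r$.

*Capturing.* Suppose that bumps $1,\dots,j-1$ each have one robot within $2r$ of their centers, and that all other robots are free. When bump $j$ appears, the free robots are at distance $1/3\pm3r$ from $p_j$. The others are at distance at least $2/3-3r$.

By (4), there is $\kappa\in(0,r)$, independent of $\Lambda$ and of the start, such that the nearest robot is nearer to $p_j$ than every other robot by at least $\kappa$, except with conditional probability $\delta/n$. Take $\Lambda>2/\kappa$. The whole bump then lies in the interior of that robot's cell.

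While its distance to $p_j$ is at least $1/4$, this robot approaches $p_j$ at rate at least $1/4-\theta>5r$, by (a). Its lead over the free robots therefore grows. Afterwards the lead is at least $1/12-3r$. The robot stays in $B(0,3/4)$, away from the earlier bumps. It thus keeps bump $j$ to itself and ends the holding period within $2r$ of $p_j$.

*Transporting.* During the remaining motions, (7) shows that the bump centers are at least $50r$ apart. While free robots remain, the centers are also at least $1/4$ from the origin. So a robot within $2r$ of its bump center has that bump, and no other, in its cell. By (a),

$$\frac{d}{dt}\|x_i-p_j\|\le-\|x_i-p_j\|+\theta+r,$$

and the robot stays within $2r$ of $p_j$. This completes the induction and also covers stage 3. The final error is at most $\varepsilon/2+2r\le\varepsilon$. ∎

We do not know whether polylogarithmic time is possible for the flow (3).

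### B. No-Regret Coverage

We return to the setting of [3], keeping its assumptions of known hyper-parameters and a discretized cost. The field $\phi$ is a Gaussian Process with variance at most $1$, observed with independent $\mathcal N(0,\sigma^2)$ noise. The integral in $\ell$ is replaced by a sum over a finite set $\mathcal D_0\subset\mathcal D$.

At step $t$, PCC uses the posterior mean and standard deviation to form

$$\phi^{(t)}=\mu^{(t-1)}-\sqrt{\beta^{(t)}}\,\sigma^{(t-1)},\qquad\beta^{(t)}=2\log\frac{|\mathcal D_0|\pi^2t^2}{6\delta}.$$

The robots move to $\mathbf x^{(t)}$ and sample there. A drone samples at a maximizer $\tilde x^{(t)}$ of $\sigma^{(t-1)}$ on $\mathcal D_0$. The regret is

$$R_T=\sum_{t\le T}\Big(\ell(\phi,\mathbf x^{(t)})-\min_{\mathbf x}\ell(\phi,\mathbf x)\Big).$$

We change only what is broadcast. The planner computes a minimizer $\mathbf y^{(t)}$ of $\ell(\phi^{(t)},\cdot)$. It moves each point by at most $t^{-2}$ to obtain a $3\eta_{t+1}$-separated target, where $\eta_{t+1}=c/(nt^2)$. It then broadcasts FSP with separation $\eta_t$, accuracy $\eta_{t+1}$, and failure probability $\delta/(2t^2)$. Here $\eta_1=\eta$.

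**Corollary V.2.** *In this setting, under Assumptions IV.1–IV.2, with probability at least $1-2\delta$,*

$$\forall T\ge1\qquad R_T\le\sqrt{c_1T\beta^{(T)}\gamma_T}+C\sum_{q\in\mathcal D_0}|\phi(q)| .$$

*Here $c_1=8|\mathcal D_0|^2(\operatorname{diam}\mathcal D)^4/\log(1+\sigma^{-2})$, and $\gamma_T$ is the maximal information gain of $T$ samples in $\mathcal D_0$, with repetitions allowed. Each step $t\ge2$ uses $O(\log(nt/\delta))$ Lloyd iterations.*

*Proof:* By induction and a union bound, all steering calls succeed with probability at least $1-\delta$. By [18, Lemma 5.1], with probability at least $1-\delta$ we also have $|\phi-\mu^{(t-1)}|\le\sqrt{\beta^{(t)}}\sigma^{(t-1)}$ on $\mathcal D_0$ for all $t$. In particular $\phi^{(t)}\le\phi$ there. As in [3],

$$\ell(\phi,\mathbf y^{(t)})-\min_{\mathbf x}\ell(\phi,\mathbf x)\le\ell(\phi-\phi^{(t)},\mathbf y^{(t)})\le2|\mathcal D_0|(\operatorname{diam}\mathcal D)^2\sqrt{\beta^{(t)}}\,\sigma^{(t-1)}(\tilde x^{(t)}).$$

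The robots' samples only reduce the posterior variance. Applying [18, Lemmas 5.3–5.4] to the drone's samples therefore gives

$$\sum_{t\le T}\sigma^{(t-1)}(\tilde x^{(t)})^2\le\frac{2\gamma_T}{\log(1+\sigma^{-2})}.$$

The Cauchy-Schwarz inequality yields the first term of the bound. Finally, $\mathbf x^{(t)}$ is within $2t^{-2}$ of $\mathbf y^{(t)}$. This changes the cost by at most $Ct^{-2}\sum_q|\phi(q)|$, which is summable in $t$. ∎

The guarantee of [3] thus holds, up to an additive constant, with no optimality assumption on the control law. Every broadcast density is positive, even when $\phi^{(t)}$ is not. As in [3], cost is counted only at the sampling instants. The global minimization is left to the planner. It is NP-hard in general [19], although for $k$-means instances in fixed dimension it has a polynomial-time approximation scheme [6].

## References

[1] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, no. 2, 2004.

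[2] S. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Information Theory*, vol. 28, no. 2, 1982.

[3] A. Benevento, M. Santos, G. Notarstefano, K. Paynabar, M. Bloch, and M. Egerstedt, "Multi-robot coordination for estimation and coverage of unknown spatial fields," in *Proc. IEEE ICRA*, 2020.

[4] A. Deshpande, "Guaranteed sensor coverage with the weighted-$D^2$ sampling," arXiv:1412.0301.

[5] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," *IEEE Trans. Robotics*, vol. 28, no. 2, 2012.

[6] V. Cohen-Addad, P. N. Klein, and C. Mathieu, "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," in *Proc. IEEE FOCS*, 2016.

[7] S. G. Lee and M. Egerstedt, "Multi-robot control using time-varying density functions," arXiv:1404.0338.

[8] Y. Diaz-Mercado, S. G. Lee, and M. Egerstedt, "Distributed dynamic density coverage for human-swarm interactions," in *Proc. American Control Conference*, 2015.

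[9] J. Keene, C. Manzie, A. Chapman, and P. M. Dower, "Time-varying coverage via diffeomorphic coverage control," arXiv:2611.20489.

[10] S. Shahrokhi et al., "Steering a particle swarm using global inputs and swarm statistics," arXiv:1706.02162.

[11] A. Barel, R. Manor, and A. M. Bruckstein, "On steering swarms," arXiv:1902.00385.

[12] M. A. Erdmann and M. T. Mason, "An exploration of sensorless manipulation," *IEEE J. Robotics and Automation*, vol. 4, no. 4, 1988.

[13] K. Y. Goldberg, "Orienting polygonal parts without sensors," *Algorithmica*, vol. 10, 1993.

[14] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, no. 1, 1983.

[15] S. Olesker-Taylor, "A randomised approach to distributed sorting," arXiv preprint, 2025.

[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] M. Farber, "Topological complexity of motion planning," *Discrete & Computational Geometry*, vol. 29, 2003.

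[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *Proc. ICML*, 2010; full version arXiv:0912.3995.

[19] M. Mahajan, P. Nimbhorkar, and K. Varadarajan, "The planar k-means problem is NP-hard," *Theoretical Computer Science*, vol. 442, 2012.
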